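# Sharp Waiting Times for Formation of the Bipartite Turán Network by Self-interested Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

In the recursive model of Dhamal and Narahari, self-interested nodes join a network one at a time, and each is held back until the network is pairwise stable. We ask whether this wait is needed, and how long it must be when stability cannot be observed. We assume their sufficient conditions for the bipartite Turán topology, let every node move at rate one, and admit node $n+1$ a fixed time $\tau_n$ after node $n$, where $2\le\tau_1\le\tau_2\le\cdots$. Suppose nodes break ties uniformly at random. If $\sum n^2e^{-2\tau_n}<\infty$, the topology survives with high probability from a large Turán base graph. Otherwise an odd cycle appears almost surely. The critical wait is therefore $\frac32\ln n$. When the entry fee is high, no tie-breaking rule does better. When it is low, a preference for partners of high degree is optimal: the critical wait falls to $\ln n$ if there are intermediation rents, and no wait is needed if there are none. Finally, under uniform tie-breaking, one entry made a single link too early leads, with probability bounded away from zero, to a stable blow-up of the five-cycle. If later entrants wait for stability, the edge density then tends almost surely to $2/5$ instead of $1/2$.

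## 1 Introduction

People who form a network weigh the benefits of reaching others against the costs of keeping links. An organization that wants a particular topology cannot dictate these choices, but it can set the costs and decide when newcomers are let in. Dhamal and Narahari [2] showed how to set the costs for several topologies. This paper is about the timing.

We use the following equilibrium notion.

**Definition 1** [7]. A network is *pairwise stable* if no node gains strictly by deleting one of its links, and no absent link would strictly benefit one end without harming the other.

### 1.1 Motivation

In the model of [2], a node may enter only after the current network has become pairwise stable. Its authors acknowledge that this is a strong assumption, and justify it by an administrator who controls entry. Such an administrator must know when the last profitable link has been formed. It is more realistic to give the administrator only a timetable.

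For the star and the $k$-stars of [2], the entrant's first link already restores stability. For the complete graph, every absent link remains profitable whenever nodes arrive. The bipartite Turán graph $T_n$, the complete bipartite graph with sides of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, is different. Each entrant needs about $n/2$ links, and until it has them, other nodes may profit from links inside a side. The purpose of this topology is to avoid such links. We therefore ask: *how fast can nodes be admitted without any such link being formed?*

### 1.2 Relevant Work

The utility function of [2] combines the connections model of Jackson and Wolinsky [7] with the rents of Goyal and Vega-Redondo [5]. Myopic dynamics on a fixed set of nodes are studied by Watts [13], Jackson and Watts [6], and Kawald and Lenzner [8]. Meirom, Mannor and Orda [10] let players join over time in a different, heterogeneous game.

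The closest work is the journal version [3] of [2]. It examines what happens when the costs deviate from the sufficient conditions, but it keeps the rule that entrants wait for stability. We know of no earlier result on the admission rate in this model.

We borrow three ideas. König, Tessone and Zenou [9] showed that linking to the most central available node keeps neighborhoods nested, and Lemma 3 is a bipartite form of this. Blow-ups of the five-cycle are among Pach's triangle-free graphs in which every independent set has a common neighbor [11], which is why they persist under growth. The proof of Theorem 5 uses the Lyapunov function method for urn processes [12].

### 1.3 Contributions of the Paper

All results assume the Turán conditions of [2], recalled in (2) below. Here $c_0$ is the entry factor, $\gamma$ the rent fraction, and $b_i$ the benefit at distance $i$. We call the fee *high* if $c_0>(1-\gamma)(b_2-b_4)$ and *low* otherwise.

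- For nondecreasing timetables with gaps of at least 2, we give exact tests for whether an odd cycle must appear (Theorems 1–3). They yield these critical waits.

| | Uniform tie-breaking | Best tie-breaking rule |
|---|---|---|
| High fee | $\frac32\ln n$ | $\frac32\ln n$ |
| Low fee, $\gamma>0$ | $\frac32\ln n$ | $\ln n$ |
| Low fee, $\gamma=0$ | $\frac32\ln n$ | no wait |

- Under uniform tie-breaking, an entry made when just one link is missing produces a stable non-bipartite network with probability bounded away from zero (Theorem 4).
- If later entrants wait for stability, that network converges almost surely to the balanced blow-up of the five-cycle (Theorem 5).

## 2 A Model of Network Formation with Timed Entry

### 2.1 Utility Model

We keep the utility function of [2]. Let $N(j)$ and $d_j$ be the neighborhood and degree of node $j$, and let $l$ denote distance. Let $E(y,z)$ be the set of *essential* nodes, those other than $y,z$ that lie on every path from $y$ to $z$. The benefits satisfy $b_1>b_2>\cdots>0$, a link costs each end $c$, and $0\le\gamma<1$. With $a=b_1-c$, the utility of $j$ is

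$$
a\,d_j+\sum_{w:\,l(j,w)>1}\bigl(1-\gamma\mathbf 1_{\{E(j,w)\ne\emptyset\}}\bigr)b_{l(j,w)}+\sum_{\{y,z\}:\,j\in E(y,z)}\frac{2\gamma\, b_{l(y,z)}}{|E(y,z)|}. \tag{1}
$$

The last sum is the *bridging benefit*. An entrant also pays a one-time fee $c_0d_t$, where the *target* $t$ is its first neighbor. Throughout, we assume the conditions of [2, Theorem 3]:

$$
b_3<a<b_2-\gamma(3b_2-b_3),\qquad (1-\gamma)(b_2-b_3)<c_0\le(1-\gamma)b_2. \tag{2}
$$

Put $p=c_0-(1-\gamma)(b_2-b_3)$ and $q=(1-\gamma)(b_3-b_4)$. Both are positive, and the fee is high exactly when $p>q$.

An entrant that links to $t$ receives $a-c_0d_t+(1-\gamma)\sum_{w\ne t}b_{l(t,w)+1}$. This is positive by (2), and $t$ gains at least $a$. So entry always takes place, and the target minimizes

$$
K(t)=p\,d_t+(1-\gamma)\sum_{w:\,l(t,w)\ge3}\bigl(b_3-b_{l(t,w)+1}\bigr). \tag{3}
$$

### 2.2 Dynamics of Network Formation

Each node has an independent Poisson clock of rate one, so movers are chosen uniformly at random. When its clock rings, a node plays a myopic best response. It may delete one link, or add one link that does not harm the other end. It does nothing unless it gains strictly.

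A *tie-breaking rule* chooses among best responses, including best targets. It may be random and may depend on the past, but not on future rings. The *uniform rule* chooses uniformly. The *degree rule* chooses, among tied new links, one whose other end has the largest degree.

A *timetable* is a sequence $2\le\tau_1\le\tau_2\le\cdots$. *Round $n$* begins with the entry of node $n$ and lasts for time $\tau_n$. We write $G_n$ for the network at its end and $\mathcal F_n$ for the history up to then. The base graph is $G_{n_0}=T_{n_0}$ with $n_0\ge4$. We set
$$\epsilon_n=ne^{-\tau_n}.$$

In a connected bipartite network, a link is *cross* if it joins the two sides and *inner* otherwise. Adding an inner link creates an odd cycle. Non-adjacent nodes on opposite sides are *missing partners*. Let $m_u$ be the number of missing partners of $u$, and call $u$ *full* if $m_u=0$. Let $D_n$ be the number of missing pairs in $G_n$. The network is *balanced* if the sizes of its sides differ by at most one.

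**Definition 2.** A run is *safe* if no inner link is ever formed and, for every $n$, continuing the moves from $G_n$ without further entry is certain to lead to $T_n$.

### 2.3 Best Responses

**Lemma 1.** *Let the network be connected, and let $u,v$ be non-adjacent.*

*(a) Adding $uv$ lowers neither the bridging benefit of $u$ nor what $u$ receives from any node other than $v$. If $l(u,v)\ge3$, both ends gain strictly. A link that lies in no triangle is never deleted.*

*(b) Suppose that $\gamma=0$, or the network is 2-connected, or it is a 2-connected graph together with one pendant node $y\ne u$. If $l(u,v)=2$ and adding $uv$ changes no other distance from $u$, then $u$ loses strictly.*

*Proof.* (a) Distances and essential sets can only shrink. Node $u$ stays essential for the same pairs, because the graph obtained by removing $u$ is unchanged. If $l(u,v)\ge3$, each end therefore gains at least $a-b_3>0$. Read in reverse, this covers the deletion of a non-bridge that lies in no triangle. Deleting a bridge costs each end at least $a$.

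(b) In the first two cases $u$ gains $a-b_2<0$. In the third, let $t$ be the neighbor of $y$. If $v=y$, then $u$ gains $a-(1-\gamma)b_2$. Otherwise it gains $a-b_2$, plus $2\gamma(b_2-b_3)$ if $u=t$, since $l(y,v)$ then falls from 3 to 2. All these amounts are negative by (2). ∎

So the network stays connected. While it is bipartite, nothing is deleted, and *every ring of a non-full node adds a link*.

Let the sides be $A$ and $B$, and let $t\in A$. By (3),

$$
K(t)\ge p\,d_t+q\,m_t=p|B|+(q-p)m_t. \tag{4}
$$

Equality holds if $t$ is full. It also holds if each side has a full node, since nodes on the same side are then at distance 2 and missing partners are at distance 3. If each side has two full nodes, the network is 2-connected.

**Lemma 2.** *Let the network be bipartite, with a full node on each side.*

*(a) Suppose that $\gamma=0$ or the network is 2-connected. A new cross link gives each end $a-b_3$. A new inner link $uu'$ gives $u$ the amount*
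$$a-b_2+|N(u')\setminus N(u)|\,(b_2-b_3).$$

*(b) Suppose that it consists of a 2-connected graph and a pendant node $y$ attached to a full node. A new cross link $uy$ gives $u$ the amount $a-(1-\gamma)b_3$, and gives $y$ an amount independent of $u$. Any other new cross link gives each end $a-b_3$.*

*Proof.* A cross link changes only the distance between its ends. An inner link $uu'$ brings $u'$ from distance 2 to 1 from $u$, and brings $N(u')\setminus N(u)$ from distance 3 to 2. In (a) there are no rents. In (b) the neighbor of $y$ is the only essential node, it is not an end of any new cross link, and every new cross link at $y$ removes all rents. ∎

Call a connected bipartite network *nested* if the neighborhoods on one side form a chain under inclusion. This says that no two disjoint links form an induced subgraph, so it then holds on both sides. On each side, a node with the largest neighborhood is full.

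**Lemma 3.** *In a nested network that satisfies the hypothesis of Lemma 2(a) or 2(b), no inner link is acceptable to both ends. Nestedness is preserved by attaching a new node to a full node, and by joining any node to a missing partner of largest degree.*

*Proof.* Name the ends of an inner link so that $N(u')\subseteq N(u)$. The link changes no other distance from $u$. In the setting of Lemma 2(b) we have $u\ne y$, since all other nodes have degree at least 2. So $u$ refuses, by Lemma 1(b).

A new node attached to a full node has the smallest neighborhood on its side. Finally, let $v$ be a missing partner of $u$ of largest degree, and let $z$ be on the side of $v$. If $u\in N(z)$, then $N(z)\supseteq N(v)\cup\{u\}$. Otherwise $N(z)\subseteq N(v)$. So adding $uv$ preserves the chain. ∎

The next lemma extends the analysis of $T_n$ in [2].

**Lemma 4.** *A 2-connected triangle-free network $G$ of diameter 2 is pairwise stable. If a node $y$ enters it, the target has minimum degree. Until the next entry, the moves that are strictly profitable and acceptable are exactly the links between $y$ and nodes at distance 3 from $y$.*

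*Proof.* Stability follows from Lemma 1, and the choice of target from (3). Suppose inductively that the network is $G$ together with $y$, and that $N(y)$ is independent. There are no triangles, so there are no deletions. Links between nodes at distance 3 involve $y$, benefit both ends, and keep $N(y)$ independent.

It remains to exclude links between nodes at distance 2. For a link $wy$, no other distance from $w$ changes. For a link $ww'$ inside $G$, name the ends so that either $w\in N(y)$ or neither end is in $N(y)$. Again no other distance from $w$ changes. In both cases $w$ refuses, by Lemma 1(b). ∎

## 3 Conditions on the Timetable

**Theorem 1.** *Assume (2).*

*(a) If $\sum n^2e^{-2\tau_n}<\infty$, then under every tie-breaking rule the run is safe with probability tending to 1 as $n_0\to\infty$.*

*(b) Suppose the series diverges. If the rule is uniform, or if the fee is high and the rule is arbitrary, then for every $n_0$ an inner link is formed almost surely.*

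**Theorem 2.** *Assume (2) and $\gamma>0$.*

*(a) If the fee is low and $\sum ne^{-2\tau_n}<\infty$, then under the degree rule the run is safe with probability tending to 1 as $n_0\to\infty$.*

*(b) If the series diverges, then for every tie-breaking rule and every $n_0$ an inner link is formed almost surely.*

**Theorem 3.** *Assume (2), $\gamma=0$, a low fee and the degree rule. Start from a single node or from $T_{n_0}$, and interleave entries and moves in any order. No inner link is ever formed. If entry stops at $n\ge2$ nodes and every node keeps receiving moves, the network reaches $T_n$.*

For $\tau_n=\max\{2,\alpha\ln n\}$, the series in Theorem 1 converges exactly when $\alpha>3/2$, and the series in Theorem 2 exactly when $\alpha>1$.

We will use two consequences of the monotonicity of $\tau_n$:

$$
\epsilon_{n+1}\le2\epsilon_n,\qquad \epsilon_j\ge\epsilon_n/2\quad\text{for } n/2\le j\le n. \tag{5}
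$$

By the second inequality, convergence of $\sum\min\{1,\epsilon_n^2\}/n$, even over even $n$ only, forces $\epsilon_n\to0$.

### 3.1 Sufficient Conditions

*Proof of Theorem 3.* We show that from two nodes onward the network is nested and balanced. Since $p\le q$, (4) and the degree rule make the target a full node on a largest side. So entry preserves both properties. By Lemma 3, only cross links are formed afterwards. They all give the same gain, by Lemma 2(a), so the degree rule preserves nestedness. Every ring of a non-full node fills a missing pair, which proves the last claim. ∎

*Proof of Theorem 1(a).* Suppose $G_{n-1}=T_{n-1}$. By Lemma 4, the entrant $y$ attaches to a side of size $h=\lfloor n/2\rfloor$, and the only later moves fill its missing pairs. While $m_y\ge1$, this happens at rate $m_y+1$, since $y$ and each missing partner can act. Thus $m_y+1$ is a linear death process that starts at $h$ and stops at 1. Hence

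$$
D_n\ \text{is distributed as}\ \bigl(\mathrm{Bin}(h,e^{-\tau_n})-1\bigr)^+. \tag{6}
$$

So $G_n\ne T_n$ with conditional probability at most $\epsilon_n^2$. With probability at least $1-\sum_{n>n_0}\epsilon_n^2$, every round ends in the Turán graph, and the run is safe. ∎

*Proof of Theorem 2(a).* We have $\sum\epsilon_n^2/n<\infty$, so $\epsilon_n\to0$. Call a network *good* if it is nested, balanced, and has two full nodes on each side. A good network is 2-connected. By Lemmas 2(a) and 3, it stays good under moves and leads to the Turán graph.

**Clean rounds.** Let $G_{n-1}$ be good. The entrant $y$ attaches to a full node $t$ on a side $A$ of size $h=\lfloor n/2\rfloor$. Call round $n$ *clean* if some node of $A\setminus\{t\}$ rings in it, and the first to do so was full in $G_{n-1}$. Then

$$
\Pr(\text{round $n$ is not clean}\mid\mathcal F_{n-1})\le\frac{D_{n-1}}{h-1}+e^{-2(h-1)}. \tag{7}
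$$

Consider a clean round. While $y$ is pendant, the nodes on its side are indifferent among their cross links, by Lemma 2(b). Their moves therefore preserve nestedness. The second link of $y$ is proposed either by $y$, under the degree rule, or by a node whose only missing partner is $y$. In both cases nestedness is preserved and the new neighbor of $y$ becomes full. The network is then good.

So the run is safe if all rounds are clean. Let $C_n$ be the event that all rounds up to $n$ are clean, and put $Y_n=\mathbb E[(e^{D_n}-1)\mathbf 1_{C_n}]$.

**Missing pairs.** Condition on $\mathcal F_{n-1}$, and suppose that $C_{n-1}$ holds. If $D_{n-1}=0$, then (6) gives, for large $n$,
$$
\mathbb E(e^{D_n}-1)\le\sum_{j\ge2}e^{j-1}\epsilon_n^j/j!\le5\epsilon_n^2 .
$$

Now suppose $D_{n-1}\ge1$. Let $P_v$ be the number of rings of $v$ in round $n$, and evaluate $m_v$ in $G_{n-1}$. In a clean round,
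$$D_n\le\sum_{v\in A}(m_v+1-P_v)^+ .$$
The terms are independent. If $m_v=0$, the exponential of the term has mean at most $1+2e^{-\tau_n}$. If $m_v\ge1$, for large $n$ it has mean at most
$$
1+e^{m_v+1}\,\mathbb E e^{-P_v}\le e^{m_v}\bigl(e^{-1}+e^{1-(1-1/e)\tau_n}\bigr)\le0.4\,e^{m_v}.
$$
At least one term is of the second kind. The exponential of the sum thus has mean at most $0.4\,e^{2\epsilon_n}e^{D_{n-1}}\le\frac12e^{D_{n-1}}$ for large $n$.

The two cases give $Y_n\le\frac12Y_{n-1}+5\epsilon_n^2$ when $n_0$ is large. Since $Y_{n_0}=0$,
$$
\sum_{n>n_0}Y_n/n\le10\sum_{n>n_0}\epsilon_n^2/n .
$$
Sum (7) over $n$, using $D\le e^D-1$. The probability that some round is not clean tends to 0 as $n_0\to\infty$. ∎

### 3.2 Necessary Conditions

Below the thresholds, many nodes may be unsettled at once. The next lemma, proved in the Appendix, shows that many others are full.

**Lemma 5.** *There is $\rho>0$, depending only on the utility parameters, with the following property under every timetable and tie-breaking rule. Almost surely on the event that no inner link is ever formed, each side of $G_n$ has at least $\rho n$ full nodes for all large $n$. If the fee is low, $G_n$ is also balanced for all large $n$.*

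**Lemma 6.** *For every $\rho>0$ there is $\eta>0$ with the following property. Let $G_n$ be bipartite, with $D_n>0$ and at least $\max\{4,\rho n\}$ full nodes on each side. Given $\mathcal F_n$, an inner link is formed in round $n+1$ with probability at least*

*(a) $\eta$, if the fee is high;*

*(b) $\eta/n$, if $\gamma>0$;*

*(c) $\eta$, if the fee is low, the rule is uniform, and the sides have equal size.*

*Proof.* Let the entrant $y$ attach to $t\in A$. Choose $f_1,f_2,f_3\in A\setminus\{t\}$ that are full in $G_n$. Call the network *primed* if it is bipartite, $y$ is adjacent to neither $f_2$ nor $f_3$, and some neighbor $u$ of $y$ has a missing partner $v$.

**From a primed network to an inner link.** With probability $e^{-6}/2$, the six nodes $u,v,y,f_1,f_2,f_3$ ring exactly twice in total during the next unit of time: first $f_1$, then $y$. Suppose this happens, and that no inner link has been formed when $y$ rings.

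By then $f_1$ is adjacent to $y$, its only possible missing partner. So the network is 2-connected and has a full node on each side. Moreover,
$$u\in N(y)\setminus N(v),\qquad f_2,f_3\in N(v)\setminus N(y).$$
By Lemma 2(a), the link $yv$ gives $v$ at least $a-b_3>0$. It gives $y$ at least $a-b_2+2(b_2-b_3)$, which exceeds the gain $a-b_3$ from any cross link. So every best response of $y$ is an inner link.

Since $\tau_{n+1}\ge2$, it suffices to bound the probability that, within one unit of time, the network is primed or an inner link is formed. If $t$ is not full, the network is primed at once.

**Case (a).** Both sides contain non-full nodes. By (4) and $p>q$, the target is not full.

**Case (b).** Assume $t$ is full, and let $u\in A$ be non-full in $G_n$. With probability at least $1/(2n+2)$, the first ring of the round comes within one unit of time and belongs to $u$. By Lemma 2(b), $u$ strictly prefers $y$ to its other missing partners. So it primes the network or forms an inner link.

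**Case (c).** Let the sides of $G_n$ have $r$ and $s$ non-full nodes, where $r\ge s\ge1$. By (4), every full node is a best target. So with probability at least $\rho$, the target lies on the side with $r$ non-full nodes. Suppose it does, and assume that it is full.

Let $R$ be the set of the $r+s$ non-full nodes. The time needed for $\lceil r/2\rceil$ rings in $R$ has mean at most $1/2$. So with probability at least $e^{-4}/2$, these rings occur within one unit of time while $y,f_1,f_2,f_3$ stay silent. Condition on this event. The owners of the rings remain independent and uniform in $R$.

Consider one of these rings, and suppose that there has been neither priming nor an inner link. Only rings in $R$ can fill pairs missing in $G_n$. Hence at least $r/2$ nodes of $A$ still have such a missing partner, and none of them is adjacent to $y$. The ring belongs to one of them with probability at least $1/4$.

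That node has at most $r$ missing partners besides $y$. By Lemma 2, none of them is better than $y$. It therefore links to $y$ or forms an inner link with probability at least $1/(r+1)\ge1/(2r)$. One of the rings succeeds with probability at least
$$1-\Bigl(1-\frac1{8r}\Bigr)^{r/2}\ge1-e^{-1/16}.\qquad ∎$$

We use the conditional Borel–Cantelli lemma in the following form [4]. If $X_n\in[0,1]$ is $\mathcal F_n$-measurable, then almost surely $\sum X_n$ and $\sum\mathbb E[X_n\mid\mathcal F_{n-1}]$ converge or diverge together.

*Proof of Theorems 1(b) and 2(b).* Put $r_n=1$ for Theorem 1 and $r_n=1/n$ for Theorem 2. Suppose that the event $S$ that no inner link is ever formed has positive probability. Let $X_n=r_n$ if $n$ is even and, by the end of round $n$, either an inner link has been formed or $D_n>0$. Let $X_n=0$ otherwise.

By Lemmas 5 and 6, the following holds almost surely on $S$ for all large $n$: given $\mathcal F_n$, the first inner link is formed in round $n+1$ with probability at least $\eta X_n$. At most one round contains the first inner link. So $\sum X_n<\infty$ almost surely on $S$, and therefore $\sum\mathbb E[X_n\mid\mathcal F_{n-1}]<\infty$ as well.

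Suppose both sides of $G_{n-1}$ have at least $h$ nodes, and let $y$ be node $n$. Initially $m_y+1\ge h$. While the network is bipartite, this quantity falls by unit steps at rate at most $m_y+1$. Comparison with a linear death process gives, for even $n$,
$$
\mathbb E[X_n\mid\mathcal F_{n-1}]\ge r_n\Pr\bigl(\mathrm{Bin}(h,e^{-\tau_n})\ge2\bigr)\ge r_n\bigl(1-\exp(-\lfloor h/2\rfloor e^{-\tau_n})\bigr)^2 .
$$
The last step splits the trials into two halves.

On $S$ we may eventually take $h\ge\rho(n-1)$. So $\sum r_n\min\{1,\epsilon_n^2\}$ converges over even $n$. By (5), $\epsilon_n\to0$ and $\sum r_n\epsilon_n^2$ converges over all $n$. This contradicts the hypothesis. ∎

### 3.3 The Effect of One Premature Entry

An inner link might be deleted later. We now show that the damage can be permanent.

A *pentagon network* has five nonempty independent classes $V_i$, $i\in\mathbb Z_5$, with all links between consecutive classes and no others. It is pairwise stable by Lemma 4.

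**Theorem 4.** *Assume (2) and the uniform rule.*

*(a) There is $\eta>0$ such that the following holds for all large $n$. If $G_n$ is $T_n$ minus one link and $\tau_{n+1}\ge\ln(n+1)$, then $G_{n+1}$ is a pentagon network with conditional probability at least $\eta$.*

*(b) Suppose $\tau_n\ge\ln n$ for all $n$, and $\sum n^2e^{-2\tau_n}=\infty$. Then almost surely either some $G_n$ is a pentagon network, or $G_n=T_n$ for only finitely many $n$.*

*Proof.* (a) Let $A,B$ be the sides of $G_n$, and let the entrant $y$ attach to $t\in A$. Let $u\in A$ and $v\in B$ be the missing pair. Each of the first three steps below succeeds within one unit of time, with conditional probability bounded below by an absolute constant.

**Step 1.** We reach a network in which the only new links are cross links at $y$, and $y$ is adjacent to $u$ and to another node of $A$, but not to all of $A$.

If $t=u$, require the first ring to come from $A\setminus\{u\}$. By Lemma 1(b), that node can profit only by linking to $y$ or to $u$. The first link gives it $a-(1-\gamma)b_3$, and the second gives $\gamma b_2$ less. So it chooses $y$ with probability at least $1/2$.

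If $t\ne u$, fix $w'\in A\setminus\{t,u\}$, and require $u$ to ring before $v$, $y$ and $w'$. Until then the network is nested. By Lemmas 2 and 3, $u$ chooses $y$ with probability at least $1/2$.

**Step 2.** Let $W=A\setminus N(y)$. By Lemma 2(a), only nodes of $W\cup\{u,v,y\}$ can move. Require the first of them to ring to be some $w\in W$. Its best responses are the links to $y$ and to $u$, each worth $a-b_3$. It chooses $u$ with probability $1/2$.

**Step 3.** Put $A'=A\setminus\{u,w\}$. The network now belongs to the family $\mathcal P$ of networks with exactly the following links:

- all links between $A'$ and $B$;
- the links $uw$, $uy$ and $wv$;
- links from $y$ to a nonempty subset of $A'$;
- links from each $z\in B\setminus\{v\}$ to $u$, to $w$, or to both, with at least one such $z$ adjacent to $u$.

Each network in $\mathcal P$ is 2-connected. Its only pairs at distance more than 2 consist of $y$ and a non-neighbor in $A'$, and its only triangles have the form $uwz$. By Lemma 1, the only links that can be added join $y$ to $A'$, and these benefit both ends.

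The link $uw$ is never deleted. Without it $l(u,v)\ge3$ and $l(w,y)\ge3$, so either end would lose at least $a-b_3$. The only other links that can be deleted are $zu$ and $zw$ in a triangle. If the resulting network is in $\mathcal P$, such a deletion gains $b_2-a>0$.

Fix $z_0\in B\setminus\{v\}$, and require $w$ to ring before $u$ and $z_0$. Until then the network stays in $\mathcal P$. Node $w$ then deletes a link $wz_1$ with $z_1$ adjacent to $u$. Afterwards $uz_1$ lies in no triangle, so the network stays in $\mathcal P$ for the rest of the round.

**Step 4.** Every node rings in the remaining time with probability at least $(1-e^3/(n+1))^{n+1}$, which is bounded away from zero for large $n$. In that case $y$ is adjacent to all of $A'$, and no triangle remains. This is a pentagon network with classes $\{u\}$, $\{w\}$, $N(w)\setminus\{u\}$, $A'$ and $N(u)\setminus\{w\}$.

(b) Let $\pi_n=\binom{\lfloor n/2\rfloor}{2}e^{-2\tau_n}$, so that $\sum\pi_n=\infty$. Suppose $G_{n-1}=T_{n-1}$. Since $\lfloor n/2\rfloor e^{-\tau_n}\le1/2$, (6) gives
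$$\pi_n/2\le\Pr(D_n=1\mid\mathcal F_{n-1})\le\Pr(D_n\ge1\mid\mathcal F_{n-1})\le\pi_n .$$

Work on the event that no pentagon network occurs, and apply conditional Borel–Cantelli three times. By (a), $G_n$ is $T_n$ minus one link only finitely often. Hence the sum of $\pi_n$ over those $n$ with $G_{n-1}=T_{n-1}$ is finite. Hence only finitely many such $n$ have $G_n\ne T_n$.

If $G_n=T_n$ infinitely often, it follows that $G_n=T_n$ for all large $n$. But then $\sum\pi_n<\infty$, a contradiction. ∎

The pentagon network just constructed has two classes of size one, so the defect looks small. Our last theorem, proved in the Appendix, shows that it spreads even if the administrator never hurries again.

**Theorem 5.** *Assume (2), with any tie-breaking rule. Start from any pentagon network, and let every entrant wait for pairwise stability. Then every stable network reached is a pentagon network, and almost surely $|V_i|/n\to1/5$ for all $i$. In particular, the edge density tends to $2/5$.*

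The limit is the extremal graph in the theorem of Andrásfai, Erdős and Sós [1], which states that a triangle-free graph with minimum degree above $2n/5$ is bipartite.

### 3.4 Intuition Behind the Results

By (6), an administrator who observes stability waits $\ln n+O(1)$ per entrant on average. A timetable must also allow for slow rounds. The last missing link can be supplied by either end, so a round overruns with probability of order $\min\{1,\epsilon_n^2\}$.

An overrun is dangerous when the entrant links to a node that still has a missing partner. A high fee sends the entrant to such a node, since its low degree makes it cheap. Uniform tie-breaking creates such a link with constant probability. A low fee together with the degree rule prevents both.

Rents leave one further risk. An unsettled node prefers a pendant entrant, because linking to it also avoids rent. The entrant stays pendant only for time of order $1/n$, which explains the factor $1/n$ between the two series.

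### 3.5 Connection to Efficiency

Ignoring entry fees, a network of diameter 2 with edge density $\phi$ has total utility $n(n-1)\bigl(\phi a+(1-\phi)b_2\bigr)$. Relative to the star, which is efficient in this range [2], the Turán network achieves $1-\frac12(1-a/b_2)$ in the limit. The network of Theorem 5 achieves $1-\frac25(1-a/b_2)$, which is larger. So the premature entry destroys the topology that the administrator wants, but it raises the long-run welfare of the nodes.

## 4 Discussion and Future Work

We replaced the rule that entrants wait for stability by a timetable, and found exactly which timetables can keep the Turán network free of inner links. The answer depends on the fee, the rents and the tie-breaking rule, although all these choices give the same topology when entrants wait for stability.

### 4.1 Future Work

Theorems 1(b) and 2(b) show that an inner link is formed. They do not describe the network afterwards. We proved lasting damage only in the settings of Theorems 4 and 5, and the long-run structure under repeated premature entries remains open. So does the case of gaps shorter than 2, outside the setting of Theorem 3.

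## APPENDIX

### Proof of Lemma 5

Let $n$ be large and $k=\lfloor n/4\rfloor$. Call a node of $G_k$ *diligent* if, for every $1\le j\le n-k$, it rings at least $3j/2$ times in rounds $n-j+1,\dots,n$. These events are independent of one another and of $\mathcal F_k$. Each has probability at least an absolute constant $\beta>0$. Indeed, every gap is at least 2, and a random walk with steps $\mathrm{Poisson}(2)-3/2$ stays nonnegative forever with positive probability.

**Diligent nodes are full.** Suppose that no inner link is formed, and that a diligent node $u$ is not full in $G_n$. A node that is full at some moment stays full until that round ends.

If $u$ is full in one of $G_k,\dots,G_{n-1}$, let $G_{n-j}$ be the last of these. Then $u$ is non-full throughout the next $j$ rounds. In them it acquires at most $j$ missing partners and adds at least $j$ cross links, a contradiction. If $u$ is full in none of these networks, it adds at least $\frac32(n-k)>n$ links, which is also impossible.

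The Chernoff bound and the Borel–Cantelli lemma now give the following, almost surely on the event that no inner link is ever formed:

$(\ast)$ For all large $n$, on each side of $G_k$ that has at least $\sqrt n$ nodes, at least a fraction $\beta/2$ of the nodes are full in $G_n$.

**Both sides are large.** Applying $(\ast)$ to the larger side of $G_k$ shows that $G_n$ has at least $\beta n/20$ full nodes. Choose $0<\delta<\beta/20$ with $p\delta<\min\{p,q\}(1-\delta)$.

Suppose a side $A$ of $G_n$ has fewer than $\delta n$ nodes. Then the other side $B$ contains a full node, for which $K=p|A|$. By (4), every $t\in A$ has $K(t)\ge\min\{p,q\}|B|>p|A|$. So the next entrant attaches to $B$ and joins $A$. Consequently both sides have at least $\delta n/2$ nodes for all large $n$.

Applying $(\ast)$ to each side of $G_k$ now gives the first claim, with $\rho=\beta\delta/20$. If $p\le q$ and each side has a full node, (4) shows that the entrant joins a smallest side. This gives the second claim. ∎

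### Proof of Theorem 5

Write $n_i=|V_i|$ and $x_i=n_i/n$. Let $d$ be the minimum degree divided by $n$. The five normalized class degrees $x_{i-1}+x_{i+1}$ sum to 2, so $d\le2/5$.

**One entry.** Rotate the labels so that the target lies in $V_0$. Then $d=x_1+x_4$, by Lemma 4. The same lemma shows that the entrant's neighborhood grows to a maximal independent set containing the target. The only such sets are $V_0\cup V_2$ and $V_0\cup V_3$. So the entrant joins a class $V_J$ with $J=1$ or $J=4$, and the result is a pentagon network.

Put $s=n_2+n_3$, and consider the first ring among $V_2$, $V_3$ and the entrant. If it comes from $V_2$ then $J=1$, and if it comes from $V_3$ then $J=4$. Conditionally on the history up to the entry link,

$$
\mathbb E[1/n_J]\ge\frac1{s+1}\Bigl(\frac{x_2}{x_1}+\frac{x_3}{x_4}\Bigr). \tag{8}
$$

**An inequality.** Let $g=(2-5d)\min_ix_i$, so that $0\le g\le2$. We claim that

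$$
\frac{x_2}{x_1}+\frac{x_3}{x_4}\ge(5+g)(x_2+x_3). \tag{9}
$$

By reflection, assume $x_1\le x_4$. Then $x_1\le1/5$. Comparing the degree of $V_0$ with those of $V_3$, $V_2$ and $V_1$ gives
$$\xi:=x_2-x_1\ge0,\qquad \zeta:=x_3-x_4\ge0,\qquad x_0+x_2\ge d .$$
Hence $1\ge2d+x_4+\zeta$. This implies both $2-5d\ge2\zeta$ and $1/x_4-5\ge-2(1-x_1/x_4)$. Therefore
$$
\frac{x_2}{x_1}+\frac{x_3}{x_4}-5(x_2+x_3)=(2-5d)+\xi\Bigl(\frac1{x_1}-5\Bigr)+\zeta\Bigl(\frac1{x_4}-5\Bigr)\ge(2-5d)\frac{x_1}{x_4}\ge g .
$$
Since $x_2+x_3\le1$, (9) follows.

**Convergence.** Let $H_m=\sum_{j\le m}1/j$, and define
$$L_n=\sum_iH_{n_i-1}-5H_{n-1}=\sum_i\ln x_i+O(1).$$
This sequence is bounded above, and $L_{n+1}-L_n=1/n_J-5/n$. By (8) and (9), the conditional mean of this increment is at least
$$\frac gn-\frac7{n(s+1)}.$$

Each entry raises the degree of a class of minimum degree. So the minimum degree rises at least once in every five entries. Since $\xi,\zeta\ge0$, the quantity $s$ is at least the minimum degree. The error terms $7/(n(s+1))$ are therefore summable.

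Each class passes through each size at most once, so $\sum1/n_J^2\le5\pi^2/6$ along every run. The martingale part of $L_n$ is thus bounded in $L^2$ and converges almost surely. It follows that almost surely $L_n$ is bounded below and $\sum g/n<\infty$.

The first fact keeps $\min_ix_i$ bounded away from zero. The second then gives $\sum(2-5d)/n<\infty$. The quantity $2-5d$ is nonnegative and changes by $O(1/n)$ at each entry, so $d\to2/5$.

The five normalized degrees are at least $d$ and sum to 2, so all of them tend to $2/5$. Finally,
$$x_i=1-(x_{i+1}+x_{i+3})-(x_{i+2}+x_{i+4})\to1/5,$$
and the number of links is $n^2\sum_ix_ix_{i+1}=(1+o(1))\,n^2/5$. ∎
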